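# The Price of Universality: One Kantian Scale for Many Linear Duopolies

Claude

*Autonomous unpublished manuscript*

## Abstract

Sloev and Lianos (2026a) show that a Kantian player who tailors a common measurement scale to a known game can, in a stationary outcome, approach his Nash payoff under strategic substitutes and reach the Stackelberg payoff under strategic complements. We determine how much of this survives when one scale must support a global equilibrium in each of many markets. The markets are linear Cournot or Bertrand duopolies with a fixed interaction coefficient. They differ in costs or forward sales and in a Nash margin shared by both firms. Payoffs are measured as fractions of the Nash payoff, and the Kantian selects the equilibrium.

On every compact set of markets satisfying a mild boundary condition, additive Kantian behavior secures a fraction $\kappa<1$. No common scale can improve on this constant: a fixed set of polynomially many markets in $1/\varepsilon$ holds every scale to $\kappa+\varepsilon$. For homogeneous Cournot competition $\kappa=18/25$, and under price competition $\kappa$ tends to zero as the cross-price effect approaches the own-price effect. Across symmetric Bertrand markets with margins in $[1,L]$ and costs in $[0,L]$, the best guaranteed gain over Nash has exact order $L^{-1/2}$. The losses disappear if scales may be player-specific or if local equilibrium suffices.

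## 1. Introduction

A multiplicative Kantian optimizer asks whether he would gain if all actions were multiplied by a common factor (Roemer, 2010). The answer depends on how actions are measured (Sher, 2020; Roemer, 2020). Sloev and Lianos (2026a), henceforth SL, turn this dependence into a commitment device. Their Kantian announces one increasing scale for both players' actions and then faces a Nash player. A suitable scale gives him almost his Nash payoff under substitutes and his Stackelberg payoff under complements.

These scales are fitted to a single game, by prescribing the elasticity at the two target actions. The outcomes are shown to be stationary, and locally optimal in two examples. But a moral standard is meant to be kept when costs and demand change, and Roemer's test covers all proportional changes, large and small. This paper asks how far SL's results extend when both requirements are imposed.

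We study a family of linear duopolies that contains SL's two examples. The Kantian chooses a scale knowing only a compact set of possible markets. The market is then revealed to both players. The guarantee of a scale is the fraction of the Nash payoff that it delivers in the worst market. We let the Kantian pick his favorite global equilibrium, and we count a market without one as a failure.

The main result identifies the best guarantee that holds for all such sets. Subject to a boundary condition that matters only for very strong complements, it is the payoff $\kappa$ of Roemer's (2015) additive Kantian, who imagines all actions changing by the same amount. This is strictly below the Nash payoff in both strategic regimes. A set of $\varepsilon^{-O(1)}$ markets, fixed before the scale is chosen, holds every scale to $\kappa+\varepsilon$. Any scale that does about as well as the additive rule on these markets must itself be nearly additive on an interval of actions.

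The hard markets are asymmetric, so we also treat symmetric markets. There a single scale can still approach the Nash payoff under substitutes. Under complements, when margins range over $[1,L]$ and costs over $[0,L]$, the best guaranteed gain over Nash has exact order $L^{-1/2}$. Thus SL's gap between substitutes and complements closes as uncertainty grows, even without asymmetry.

Two constructions locate the source of the loss. With player-specific scales, SL's payoffs can be attained or approached in all the markets at once, in global equilibrium. With a common scale, they can be approached in all the markets at once in local equilibrium. The loss therefore arises from combining a common scale with the full Kantian test.

The closest earlier work is SL. They describe a trade-off between universality and flexibility in terms of first-order conditions, and we give that trade-off an exact value in payoffs. Sloev and Lianos (2026b,c) choose reference points for a given game, and their later note (2026d) identifies changes of scale that preserve the first-order condition. Long (2016) and Grafton et al. (2017) study Kant–Nash interaction with a fixed Kantian rule. We know of no earlier bound on what one scale can achieve across games.

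Several ingredients are borrowed. That a correct conjecture about the rival's reaction reproduces leadership is familiar from conjectural variations (Bresnahan, 1981; Julien et al., 2011). Our optimal-order scale for symmetric markets creates the kink of Sweezy (1939). The impossibility proofs adapt two standard devices from analysis: reducing oscillation step by step (De Giorgi, 1957), and finding an interval on which a Lipschitz function is nearly affine (see Bates et al., 1999).

## 2. Model

Player 1 is a Nash optimizer and player 2 is a Kantian. Actions lie in $[0,\infty)$. Fix an interaction coefficient $\gamma\in[-1,1)$ with $\gamma\neq0$, and put $r=\gamma/2$ and $\sigma=\operatorname{sign}\gamma$.

A *market* is a triple $\theta=(c_1,c_2,m)$ with $c_1,c_2\ge0$ and $m>0$. In terms of the normalized actions $s_i=(x_i-c_i)/m$, payoffs are

$$u_i(x_1,x_2)=m^2s_i\,[\,2-\gamma-s_i+\gamma s_j\,]_+ .$$

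Equivalently, $u_i=(x_i-c_i)[\alpha_i-x_i+\gamma x_j]_+$ with $\alpha_i=(2-\gamma)m+c_i-\gamma c_j$. The interior Nash equilibrium is $s_1=s_2=1$, so $m$ is the Nash margin and $m^2$ is the Nash payoff. The market is *symmetric* if $c_1=c_2$. The Kantian's *relative payoff* is

$$U=u_2/m^2=s_2[q]_+,\qquad q=2-\gamma-s_2+\gamma s_1 .$$

For $\gamma>0$ this is Bertrand competition with marginal costs $c_i$, and actions are strategic complements. For $\gamma<0$ it is Cournot competition in which firm $i$ has already sold $c_i$ units forward (Allaz and Vila, 1993), and actions are strategic substitutes. Apart from the truncation at zero, SL's Cournot example is $\gamma=-1$, $\theta=(0,0,10/3)$, and their Bertrand example is $\gamma=1/2$, $\theta=(0,0,20/3)$.

Strict concavity in own action and a constant sign of the externality hold wherever payoffs are positive, though not on the whole quadrant as SL assume. Every profitable deviation used below gives the Kantian a positive payoff, so the impossibility results do not exploit this difference.

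One construction needs a condition that keeps the boundary $x_1=0$ from interfering.

(M) Either $\gamma\le0.95$, or $c_1\ge2m$.

## 3. One Scale for Many Markets

### 3.1. Scales and speeds

A *scale* is an increasing bijection $f$ of $[0,\infty)$ that is $C^2$ with $f'>0$ on $(0,\infty)$. From a profile $x_i=f(y_i)>0$, the Kantian considers the *deviations* $x_i(t)=f(e^ty_i)$, $t\in\mathbb R$. They solve $\dot x_i=v(x_i)$, where

$$v(x)=yf'(y)\big|_{y=f^{-1}(x)}$$

is the *speed* of the scale. In SL's notation, $v(x)=xg(x)$.

Conversely, let $v$ be a positive $C^1$ function on $(0,\infty)$ such that $\int dx/v$ diverges at both ends. Then $v$ is the speed of the scale defined by $f^{-1}(x)=\exp\int_1^x d\xi/v(\xi)$. In particular, any positive $C^1$ function on a compact subinterval of $(0,\infty)$ extends to a speed.

Define the *mass* and *density* of an interval $I$ by $\mu(I)=\int_I dx/v$ and $D(I)=\mu(I)/|I|$. During a deviation the two actions sweep intervals $I_1,I_2$ of the same mass $|t|$. Hence

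$$|I_1|/|I_2|=D(I_2)/D(I_1). \tag{3.1}$$

Deviations preserve the order of the two actions. The ratio $\lambda(t)=v(x_1(t))/v(x_2(t))$ satisfies

$$(\ln\lambda)'(t)=v'(x_1(t))-v'(x_2(t)). \tag{3.2}$$

A scale is *additive* on an interval if its speed is constant there.

### 3.2. Equilibrium concepts and the guarantee

We use SL's three concepts, at interior profiles where both payoffs are positive. In each of them player 1 best responds. The profile is *stationary* if $t\mapsto u_2(x(t))$ has zero derivative at $t=0$. It is a *local equilibrium* if the second derivative there is also negative. It is a *global equilibrium* if $t=0$ is a maximizer over $\mathbb R$.

Let $W(f,\theta)$ be the supremum of $U$ over the global equilibria of $\theta$ under $f$, with $W=0$ if there are none. The *guarantee* on a set $\Theta$ of markets is

$$V(\Theta)=\sup_f\ \inf_{\theta\in\Theta}W(f,\theta).$$

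### 3.3. The Kantian's conjecture

Player 1's reaction line is $(s_1,s_2)=(1+rz,1+z)$. Along it the relative payoff, where positive, is

$$\pi(z)=1+2r^2z-(1-2r^2)z^2=(1+r^2z)^2-(1-r^2)^2z^2. \tag{3.3}$$

Call $\rho=-\partial_2u_2/\partial_1u_2$ the *conjecture* at such a profile. Stationarity says exactly that $\rho=v(x_1)/v(x_2)$. Direct calculation gives

$$\rho=\frac{(1-r^2)z}{r(1+z)},\qquad z=\frac{r\rho}{1-r^2-r\rho},\qquad q=(1-\gamma\rho)s_2. \tag{3.4}$$

Thus the possible stationary profiles are indexed by $\rho>0$ with $\gamma\rho<1$, and $\sigma z$ increases with $\rho$. Their relative payoff satisfies

$$\Pi(\rho)=\frac{(1-2r\rho)(1-r^2)^2}{(1-r^2-r\rho)^2},\qquad \Pi'(\rho)=\frac{2r^2(1-r^2)^2(r-\rho)}{(1-r^2-r\rho)^3}. \tag{3.5}$$

This displays SL's dichotomy. Under substitutes, $\Pi$ decreases from $\Pi(0)=1$. Under complements, it peaks at the Stackelberg value $\Pi(r)=1+r^4/(1-2r^2)$.

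An additive Kantian has $\rho=1$ and earns

$$\kappa=\Pi(1)=\frac{(1-\gamma)(4-\gamma^2)^2}{(4-2\gamma-\gamma^2)^2}.$$

We have $\kappa<1$, because $(1-r-r^2)^2-(1-2r)(1-r^2)^2=r^2\big(1-2r(1-r^2)\big)>0$. By (3.5), $\Pi(\rho)\ge\kappa$ if and only if $\rho\le1$.

We call the profile $x^*$ with conjecture 1 the *anchor* of the market. Its normalized coordinates lie in $(0,3]$. A market is determined by its anchor and its margin.

## 4. Results: What One Scale Can Guarantee

We first collect the inequalities used throughout. Fix $\bar\rho\in(1,2]$ with $\gamma\bar\rho<1$.

**Lemma 1 (Deviation inequalities).** *There is $C_0\ge1$, depending only on $\gamma$, with the following properties. Let $x$ be the profile with conjecture $\rho$ in a market with margin $m$.*

*(i) If $\gamma(k-\rho h)\le0$, then $u_2(x_1+k,x_2+h)\le u_2(x)$.*

*(ii) If $x$ is a global equilibrium and $x'\in(0,\infty)^2$ satisfies $u_2(x')>u_2(x)$, then*

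$$\sigma\int_{x_2}^{x_2'}d\mu<\sigma\int_{x_1}^{x_1'}d\mu .$$

*(iii) If $\rho\le\bar\rho$, then $|x_i-x_i^*|\le C_0m|\rho-1|$ for $i=1,2$.*

*(iv) Suppose $\rho\le\bar\rho$ and $x$ is a global equilibrium. If a deviation with $\sigma t>0$ sweeps intervals $I_1,I_2$ with $|I_2|\le m/C_0$, then*

$$\rho\ge D(I_2)/D(I_1)-C_0|I_2|/m .$$

*Proof.* (i) Measure $h$ and $k$ in units of $m$. By (3.4), the new value of $q$ is at most $(1-\gamma\rho)(s_2-h)$. The new relative payoff, if positive, is therefore at most $(1-\gamma\rho)(s_2^2-h^2)\le s_2q$.

(ii) Take the deviation that brings player 2 to $x_2'$. If the inequality fails, this deviation has $\sigma(x_1(t)-x_1')\ge0$. Since $x_2'>c_2$, it pays at least $u_2(x')$, a contradiction.

(iii) By (3.4), $z$ is a Lipschitz function of $\rho\in[0,\bar\rho]$.

(iv) Put $h=|I_2|/m$ and $k=|I_1|/m$. For $\rho\le\bar\rho$, $s_2$ is bounded away from zero, so $h\le s_2/2$ if $C_0$ is large. Equilibrium requires $(s_2+\sigma h)(q-\sigma h+|\gamma|k)\le s_2q$. With (3.4), and enlarging $C_0$ if needed, this gives

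$$\frac kh\le\frac{\rho s_2+h/|\gamma|}{s_2+\sigma h}\le\rho+C_0h .$$

Now apply (3.1). ■

### 4.1. Additive and player-specific scales

With player-specific scales, each action moves at its own speed $v_i$. The equilibrium definitions are otherwise unchanged.

**Proposition 1 (Constant conjectures).** *Let $\Theta$ be a compact set of markets satisfying (M), and let $\rho\in(0,1]$. There is a pair of scales under which every market in $\Theta$ has a global equilibrium with relative payoff $\Pi(\rho)$. For $\rho=1$ the two scales coincide, so $V(\Theta)\ge\kappa$.*

*Proof.* For small $\eta>0$, take a speed $v\le1$ with $v=1$ on $[\eta,\infty)$. Put $v_1=\rho v$ and $v_2=v$. By compactness, the profile with conjecture $\rho$ has both actions above $\eta$ in every market, so it is stationary. While both actions stay at least $\eta$, Lemma 1(i) shows that no deviation is profitable.

If $x_2(t)<\eta$, the relative payoff is at most a constant times $\eta$, uniformly on $\Theta$. For small $\eta$ this is below $\kappa\le\Pi(\rho)$.

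It remains to consider $x_1(t)<\eta\le x_2(t)$. If $\gamma<0$, player 1's action has fallen by at most $\rho$ times the fall in player 2's, and Lemma 1(i) applies again. If $\gamma>0$, the relative payoff is at most the best-response value

$$[1-r+r(\eta-c_1)/m]_+^2 .$$

For $\gamma>0.95$ and small $\eta$, this is zero by (M). For $\gamma\le0.95$ and small $\eta$, it is below $\kappa$. Indeed, $(1-r)^2<\kappa$ is equivalent to $2-2r-4r^2-r^3>0$, which holds for $0<r\le0.475$. ■

Taking $\rho=r$ under complements and $\rho\to0$ under substitutes, player-specific scales recover SL's payoffs throughout $\Theta$. By (3.5), they cannot do better.

### 4.2. No common scale guarantees more

A fixed smooth scale is almost additive on very short intervals. It is therefore easy to defeat with a market chosen after the scale. The difficulty is to fix finitely many markets first, since the scale may then vary on much shorter intervals than any of their margins. The next lemma shows that global equilibrium prevents the Kantian from profiting much by such variation.

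**Lemma 2 (Good scales are nearly additive).** *Let $J\subset(0,\infty)$ be a compact interval of positive length. For all sufficiently small $\delta>0$ there is a set $\Theta_\delta$ of $\delta^{-O(1)}$ markets, all satisfying (M), with the following property. If a scale supports a global equilibrium with $\rho\le1+\delta$ in every market of $\Theta_\delta$, then*

$$D(P)\le(1+4\delta)D(Q)$$

*for all intervals $P,Q\subset J$ of length at least $\delta^2$. The implied constants depend only on $\gamma$ and $J$.*

*Proof.* We first use large deviations to bound density ratios on very short intervals. We then use small deviations to improve the bound repeatedly on longer intervals.

*Constants and markets.* Assume $1+\delta\le\bar\rho$, and let $\bar s_2$ be the Kantian's normalized action at conjecture $\bar\rho$. Choose $w>0$ with $\hat s_2=\bar s_2+2\sigma w>0$. Then choose $\hat s_1$ with $U(\hat s_1,\hat s_2)>\max_{[0,\bar\rho]}\Pi$, which holds once $\sigma\hat s_1$ is large.

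In any market, let $\hat x$ be the profile with normalized coordinates $\hat s$. Let $T$ be the interval between $c_2+m\bar s_2$ and $\hat x_2$, of length $2wm$. Choose $C_1\ge C_0$ so that $\hat x_1$ lies within $C_1m$ of $x_1^*$ and all of $T$ lies within $C_1m$ of $x_2^*$. Set

$$B=2\lceil16C_1/w\rceil,\qquad A=4C_0B^2,\qquad K=8C_0A+2B+4,$$

$$\beta=\frac1{4KB},\qquad b=\frac{\min(1,w)}{8C_1},\qquad N=\lceil\beta^{-1}\ln(B/\delta)\rceil,\qquad \ell_j=\delta^2K^{-j}.$$

Let $\Theta_\delta$ consist of the markets whose anchor coordinates are multiples of $b\ell_N$ within $3\delta$ of $J$, and whose margin is an integer power of 2 in $[b\ell_N,\delta]$. Since $N=O(\ln(1/\delta))$, there are $\delta^{-O(1)}$ of them. For small $\delta$ they satisfy $c_i\ge\min J-6\delta\ge2m$.

For $0\le j\le N$, let $J_j$ be $J$ enlarged at each end by $(\ell_0+\dots+\ell_{j-1})/\delta\le2\delta$. Let $\overline D_j$ and $\underline D_j$ be the largest and smallest densities of intervals in $J_j$ of length at least $\ell_j$. Both are attained by intervals with lengths in $[\ell_j,2\ell_j]$, because any longer interval splits into such pieces. Put $\omega_j=\overline D_j/\underline D_j-1$. The ranges $[\underline D_j,\overline D_j]$ expand with $j$, and we must show that $\omega_0\le4\delta$.

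*Step 1: $1+\omega_N\le B$.* Write $\ell=\ell_N$, and let $P,Q\subset J_N$ have lengths in $[\ell,2\ell]$. Choose a power of 2 with $\ell/(8C_1)<m\le\ell/(4C_1)$. Split $P$ into $B/2$ equal pieces. The heaviest piece $P'$ has length below $wm$.

The grid spacing $b\ell$ is also below $wm$, so we can place $x_2^*$ on the grid with $T\supset P'$. Place $x_1^*$ on the grid within $\ell/4$ of the midpoint of $Q$. This defines a market in $\Theta_\delta$.

Take a global equilibrium $x$ of this market with $\rho\le1+\delta$. The interval between $x_2$ and $\hat x_2$ contains $T$, while $x_1$ and $\hat x_1$ both lie in $Q$. Lemma 1(ii) gives $\mu(P')\le\mu(Q)$. Hence $\mu(P)\le(B/2)\mu(Q)$ and $D(P)\le BD(Q)$.

*Step 2: $\omega_j\le\max\{4\delta,(1-\beta)\omega_{j+1}\}$ for $j<N$.* Suppose not. Write $\ell=\ell_{j+1}$ and $\omega=\omega_{j+1}$, so that $4\delta<\omega\le B-1$. Multiplying $\mu$ by a constant does not change the deviation paths, so assume $\underline D_{j+1}=1$ and $\overline D_{j+1}=1+\omega$.

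Write $\overline D_j=1+\omega-a$ and $\underline D_j=1+a'$, where $a,a'\ge0$. Since $\overline D_j-\underline D_j\ge\omega_j>(1-\beta)\omega$, we have $a+a'<\beta\omega$. Let $P,Q\subset J_j$ attain $\overline D_j$ and $\underline D_j$ respectively, with lengths in $[K\ell,2K\ell]$.

Call a subinterval *inner* if its length, and its distance from each end of the containing interval, are at least $\ell$. If $I$ is inner in $P$, the two remaining pieces of $P$ have density at most $1+\omega$. Therefore $(1+\omega)|I|-\mu(I)\le a|P|$, and $D(I)\ge1+\omega-2Ka$. Likewise $D(I')\le1+2Ka'$ if $I'$ is inner in $Q$. Since $2KB(a+a')<\omega/2$, it follows that

$$D(I)/D(I')\ge1+\omega/2. \tag{4.1}$$

Choose a power of 2 with $A\ell/\omega\le m<2A\ell/\omega$. Then

$$4C_0B\ell\le m\le A\ell/(2\delta)\le\delta .$$

Place $x_1^*$ and $x_2^*$ on the grid within $\ell$ of the midpoints of $Q$ and $P$ respectively. This market belongs to $\Theta_\delta$. Take a global equilibrium $x$ with $\rho\le1+\delta$. By Lemma 1(iii) and the bound $C_0m+B\ell\le\ell_j/\delta$, all points within $B\ell$ of $x_1$ or $x_2$ lie in $J_{j+1}$.

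Follow the deviation in direction $\sigma$ until both actions have moved by at least $\ell$. The mass swept by each is at most $(1+\omega)\ell\le B\ell$. Intervals of length $B\ell$ in $J_{j+1}$ have mass at least $B\ell$, so neither action has moved by more than $B\ell$. Lemma 1(iv) gives

$$\rho\ge D(I_2)/D(I_1)-\omega/4. \tag{4.2}$$

We use (4.2) twice. First, $D(I_2)/D(I_1)\ge1/(1+\omega)\ge1-\omega$. Together with $\rho\le1+\delta$, this gives $|\rho-1|\le2\omega$. Lemma 1(iii) then places each $x_i$ within $4C_0A\ell$ of $x_i^*$. By the choice of $K$, the interval $I_2$ is inner in $P$ and $I_1$ is inner in $Q$. Now (4.1) and (4.2) give

$$\rho\ge1+\omega/4>1+\delta,$$

a contradiction.

Steps 1 and 2 yield $\omega_0\le\max\{4\delta,(1-\beta)^NB\}=4\delta$. ■

By (3.5), the hypothesis of Lemma 2 holds whenever $W(f,\theta)>\Pi(1+\delta)$ throughout $\Theta_\delta$. Since $\Pi(1+\delta)<\kappa$, it covers every scale that does as well as the additive rule on these markets. We can now prove the main result.

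**Proposition 2 (The price of universality).** *There is $\nu$, depending only on $\gamma$, such that for all sufficiently small $\varepsilon>0$ some set $\Theta$ of at most $\varepsilon^{-\nu}$ markets satisfying (M) has*

$$\kappa\le V(\Theta)\le\kappa+\varepsilon .$$

*That is, every common scale leaves some market in $\Theta$ without a global equilibrium paying more than $\kappa+\varepsilon$ times the Nash payoff. The infimum of $V$ over compact sets of markets satisfying (M) is exactly $\kappa$.*

*Proof.* The lower bounds are Proposition 1. For the upper bound, apply Lemma 2 with $J=[1,2]$. Add to $\Theta_\delta$ the market $\theta_0$ with anchor $(3/2,3/2)$ and margin $\delta$. Fix a scale $f$. If some market in $\Theta_\delta$ has no global equilibrium with $\rho\le1+\delta$, then $W\le\kappa$ in that market.

Otherwise the conclusion of Lemma 2 holds. Consider a global equilibrium of $\theta_0$ that pays more than $\kappa$. It has $\rho<1$, and its actions are within $C_0\delta$ of $3/2$. Follow the deviation in direction $\sigma$ until both actions have moved by at least $\delta^2$. As in Step 2, neither moves by more than $2\delta^2$. For small $\delta$, Lemma 1(iv) gives

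$$\rho\ge\frac1{1+4\delta}-2C_0\delta\ge1-(4+2C_0)\delta .$$

Since $\Pi$ is Lipschitz on $[0,1]$, we get $W(f,\theta_0)\le\kappa+C\delta$ with $C$ depending only on $\gamma$. Take $\delta=\varepsilon/C$. ■

**Example 1 (Cournot).** For $\gamma=-1$ we have $\kappa=18/25$. Player-specific scales guarantee any fraction below 1, so universality costs 28 percent of the Nash profit in the worst case. In SL's market, the additive Kantian produces 2, his rival produces 4, and he earns 8 against a Nash profit of $100/9$.

**Example 2 (Bertrand).** For $\gamma=1/2$, player-specific scales guarantee the Stackelberg value $225/224$. The corresponding constant for a common scale is $\kappa=225/242$. A gain of about 0.4 percent becomes a loss of about 7 percent. As $\gamma\to1$, the Stackelberg value tends to $9/8$ while $\kappa$ tends to zero.

### 4.3. Symmetric markets

SL's examples are symmetric, so we next remove all asymmetry. For $L\ge1$, let

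$$\Sigma_L=\{(c,c,m):\ 0\le c\le L,\ 1\le m\le L\}.$$

**Proposition 3 (The gain from leadership vanishes at rate $L^{-1/2}$).**

*(a) Under substitutes, $V(\Sigma_L)=1$.*

*(b) Under complements, there is $C$ depending only on $\gamma$ such that*

$$1+\frac{r^4}{32\sqrt L}\le V(\Sigma_L)\le1+\frac{C}{\sqrt L}.$$

*Proof of (a).* The upper bound follows from (3.5). For the lower bound, fix $\varepsilon\in(0,1)$ and take $v(x)=e^{-bx}$ on $[\eta,\infty)$, with $\eta$ small and $b$ large. The profile with conjecture $\rho$ has $x_1-x_2=(1-r)m|z|>0$, so stationarity reads

$$\rho=\exp\big(-b(1-r)m|z(\rho)|\big).$$

By the intermediate value theorem, for large $b$ this has a solution $\rho\in(0,\varepsilon)$ for every $m\ge1$.

While $x_2(t)\ge\eta$, convexity of $v$ and (3.2) show that $\lambda(t)$ is increasing. Hence $x_1(t)-x_1\ge\rho\,(x_2(t)-x_2)$ for both signs of $t$, and Lemma 1(i) applies. If $x_2(t)<\eta$, the relative payoff is at most $\eta(3+2L)$, which is below $\kappa$ for small $\eta$. The profile is thus a global equilibrium paying at least $\Pi(\varepsilon)$. Let $\varepsilon\to0$. ■

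*Proof of the lower bound in (b).* We construct a scale under which the rival's price follows cuts but hardly follows increases. Put $p=r^3/64$, $X=3L/(1-\gamma)$ and $N=\lceil X/p\rceil$. In every market of $\Sigma_L$, the Kantian earns zero whenever $x_1\le x_2$ and $x_2\ge X$. Choose

$$\Lambda>\max\{256\sqrt L/r,\ 8X/p\},\qquad H=\Lambda^{N+1}.$$

On each period $[jp,(j+1)p]$ with $1\le j\le N$, choose $v$ as follows.

1. Throughout the period, $\Lambda^j/2\le v\le2H$ and $v'\ge-4H/p$.
2. On the first quarter, $v\ge H$.
3. Then $v$ falls from $H$ to $\Lambda^j$ with slope exactly $-4H/p$. We call this segment the *ramp*. It ends before the midpoint of the period.
4. From the end of the ramp to the end of the third quarter, $v\le\Lambda^j$.

On the last quarter let $v$ return to $H$, and put $v=H$ beyond $(N+1)p$. The slack in the bounds on $v$ allows the pieces to be joined smoothly. Extend $v$ to a speed on $(0,p)$.

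Fix a market in $\Sigma_L$ and put $z_0=r^2/(16\sqrt m)$, so that $z_0^2=rp/(4m)$. For $z\in[z_0/2,z_0]$, formula (3.4) gives $z/(4r)\le\rho\le z/r$, and hence $2/\Lambda<\rho<1/2$. As $z$ crosses this range, $x_1$ covers an interval of length $rmz_0/2\ge2p$. This interval contains a whole period, say the $j$th, with $1\le j\le N$. Also $x_2-x_1=(1-r)mz\ge2p$.

While $x_1$ crosses the $j$th ramp, we therefore have $\Lambda^{j+1}/2\le v(x_2)\le2H$. The quantity $v(x_1)-\rho v(x_2)$ changes from positive to negative. So there is a stationary profile with $x_1$ on the ramp. We check that it is global. By (3.2) and requirements 1 and 3, $\lambda(t)$ is nonincreasing while $x_1(t)$ stays on the ramp.

For $t>0$, we have $\lambda\le\rho$ on the ramp, and then $\lambda\le2/\Lambda<\rho$ until $x_1(t)$ leaves the third quarter. Lemma 1(i) covers these deviations. Leaving the third quarter takes time at least $p/(4\Lambda^j)$. By then $x_2(t)$ has advanced by at least $p\Lambda/8>X$, so the payoff is zero from that time on.

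For $t<0$, we have $\lambda\ge\rho$ on the ramp and $\lambda\ge1/2>\rho$ on the first quarter. Lemma 1(i) covers these deviations too. Beyond them, $x_1$ has fallen by at least $p/4$. Even a best response then yields at most

$$\Big(1+r^2z-\frac{rp}{4m}\Big)^2\le(1+r^2z)^2-z_0^2\le\pi(z),$$

where the last step is (3.3). The profile is a global equilibrium. Since $z_0/2\le z\le r^2$, it pays $\pi(z)\ge1+r^2z\ge1+r^4/(32\sqrt L)$. ■

*Proof of the upper bound in (b).* Since $V\le\Pi(r)$, we may assume that $L$ is large. We may also assume that the scale supports a global equilibrium with $U>1$ in every market of $\Sigma_L$. We show that markets with small margins force the density to decay exponentially, and that this decay limits the gain in a market with a large margin.

By (3.3), $U>1$ means $0<z<\bar z$, where $\bar z=2r^2/(1-2r^2)<1$. Put $d=(1-r)\bar z$. The function $w\mapsto U(1+r\bar z+w,\,1+\bar z+w)$ is maximized at some $w>0$, with value

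$$1+\frac{r^2(1-2r+2r^3)^2}{(1-2r^2)^2(1-2r)} .$$

This exceeds $\Pi(r)=1+r^4/(1-2r^2)$, because

$$\frac{(1-2r+2r^3)^2}{1-2r}>1-2r+4r^3=(1-2r)(1-2r^2)+2r^2>r^2 .$$

Fix this $w$ and put $Z=r\bar z+w$. By continuity there is $\xi>0$ such that $U(1+Z,1+\ell)>\Pi(r)$, where $\ell=Z+d+\xi$.

Consider a symmetric market with Nash price $x^N=c+m$ and a global equilibrium $x$ with $U>1$. Then $x^N\le x_1\le x^N+m(Z-w)$ and $0<x_2-x_1\le md$. Rearranging Lemma 1(ii) gives

$$\mu[x^N+mZ,\ x^N+m\ell]<\mu[x_1,x_2]. \tag{4.3}$$

Call the intervals $[i\ell,(i+1)\ell]\subset[L/4,3L/4]$, for integers $i$, *cells*. Write $\mu_i$ for their masses.

*Step 1: $\mu_j\le B\mu_i$ for $i\le j$, where $B=\lceil\ell/d\rceil$.* Let $G(y)=\mu[y,y+d]$. For $y\in[L/4,3L/4]$, apply (4.3) with $m=1$ and $x^N=y-Z$. This gives a point $y'\in[y-Z,y-w]$ with $G(y')>G(y)$.

Start from any $y$ in cell $j$, and repeat this step until the current point is at most $i\ell+Z$. The final point is at least $i\ell$, so the interval of length $d$ starting there lies in cell $i$. Hence $G(y)\le\mu_i$. Cell $j$ is covered by $B$ intervals $[y,y+d]$ with $y$ in that cell, which proves the claim.

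*Step 2: $\mu_{i+n}\le\mu_i/2$ for a constant $n$.* Choose integers $K\ge8\ell/\xi$ and $N$ with $(1+1/K)^N>2B^2$, and put $n=K^N$. Suppose $\mu_{i+n}>\mu_i/2$. By Step 1, the cells $i,\dots,i+n-1$ have masses between $\mu_i/(2B)$ and $B\mu_i$.

Divide these cells into consecutive blocks of $K^k$ cells, and let $M_k$ be the largest density of such a block. Since $M_0/M_N\le2B^2$, some $k<N$ has $M_k\le(1+1/K)M_{k+1}$. Let $P$ be a block attaining $M_{k+1}$. Each of its $K$ sub-blocks carries at most the fraction $(1+1/K)/K$ of its mass. Thus, for an initial segment of $P$, the shares of mass and length differ by at most $1/K$ if it ends at a sub-block boundary, and by at most $2/K$ in general. Consequently,

$$\left|\frac{\mu(I)}{\mu(P)}-\frac{|I|}{|P|}\right|\le\frac4K\qquad\text{for every interval }I\subset P .$$

Take the market with $m=K^{k+1}$ and $x^N$ at the left end of $P$. It belongs to $\Sigma_L$ for large $L$, and $|P|=m\ell$. Both intervals in (4.3) lie in $P$, and the one on the left-hand side is longer by at least $m\xi$. So (4.3) forces $\xi/\ell<8/K$, a contradiction.

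*Step 3: a large market.* Take $c=L/4$ and $m=L/8$. Suppose a global equilibrium with $U>1$ has $z\ge4\sqrt{\ell/m}$. Lowering $x_2$ by $mz/4$ raises $U$ by

$$\big[(1-r^2)^2-(3/4-r^2)^2\big]z^2\ge\frac{5z^2}{16}\ge\frac{5\ell}{m}.$$

Then lowering $x_1$ by $2\ell$ costs less than $4\ell/m$. The combined change is profitable, so Lemma 1(ii) gives

$$\mu[x_1-2\ell,\ x_1]<\mu[x_2-mz/4,\ x_2].$$

The interval on the left contains some cell $i$. The interval on the right begins at least $mz/4$ beyond $x_1$, so it is covered by cells $j\ge i+\sqrt{m/\ell}$. Steps 1 and 2 give $\mu_j\le B\,2^{-\lfloor(j-i)/n\rfloor}\mu_i$. For large $L$ these masses sum to less than $\mu_i$, a contradiction.

Every global equilibrium of this market therefore pays at most $1+8r^2\sqrt{\ell/m}=1+O(L^{-1/2})$. ■

### 4.4. Local equilibrium imposes no such limit

The last result shows that SL's first- and second-order conditions cannot detect either loss.

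**Proposition 4 (One scale for all local targets).** *Let $\Theta$ be a compact set of markets and let $\varepsilon\in(0,1/2)$. There is one common scale under which, for every $\theta\in\Theta$ and every $\rho_0\in[\varepsilon,1-\varepsilon]$, the market $\theta$ has a local equilibrium with $|\rho-\rho_0|\le\varepsilon/2$.*

*Proof.* The actions at profiles with $\rho\le1$ in markets of $\Theta$ lie in a compact subinterval of $(0,\infty)$. On it, let $v=1$ except on *spikes* of width $|r|p/4$ centered at the multiples of a small $p>0$. On each spike, $v$ rises smoothly and monotonically to $4/\varepsilon$ and then falls monotonically back to 1.

Let $\rho$ range over $[\rho_0-\varepsilon/2,\rho_0+\varepsilon/2]$. If $p$ is small, then $x_2$ crosses two consecutive spikes, whatever $\theta$ and $\rho_0$ are. During these two crossings, $x_1$ covers two intervals of length at most $|r|p/8$ whose centers differ by $|r|p$. If both met a spike, $|r|p$ would lie within $3|r|p/8$ of a multiple of $p$. This is impossible because $0<|r|\le1/2$. So during one of the crossings, $v(x_1)=1$ and $v'(x_1)=0$.

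On that crossing, $\rho v(x_2)-1$ is negative at both ends of the spike and positive at its peak. Each side of the spike therefore contains a stationary profile. Choose the side with $\gamma v'(x_2)\ge0$. Using stationarity,

$$\frac{d^2}{dt^2}u_2(x(t))\Big|_{t=0}=-2(1-\gamma\rho)v(x_2)^2+\gamma(x_2-c_2)v(x_1)\big(v'(x_1)-v'(x_2)\big)<0 .$$

The profile is a local equilibrium. ■

For small $\varepsilon$, take $\rho_0=r$ under complements and $\rho_0=\varepsilon$ under substitutes. One common scale then approximates SL's payoffs in local equilibrium throughout $\Theta$, including on the hard sets of Propositions 2 and 3.

## 5. Discussion

A Kantian benefits from a scale that makes his rival's action move more slowly than his own. Under a common scale, speed is attached to the level of an action, whoever takes it. A level occupied by the rival in one market may be occupied by the Kantian in another, and the advantage is then reversed. Narrow spikes avoid this conflict at the margin, as Proposition 4 shows. Global deviations depend on the mass of whole intervals, and Lemma 2 shows that they restore the conflict. This gives a strategic reason for the additive rule: a Kantian who wants the best guarantee over sufficiently varied markets must measure actions almost additively.

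The upper bounds apply to any larger class of games containing the markets used here. They also survive any less favorable selection among global equilibria. Their scope is nevertheless limited in three ways. They concern the worst case for a deterministically chosen scale. They count the absence of a global equilibrium as a failure. And the sets in Proposition 2 include markets whose margins are thin relative to the difference between $c_1$ and $c_2$.

We have not optimized the exponent $\nu$, and we do not know whether some compact set has $V=\kappa$ exactly. The best guarantee under bounded asymmetry $|c_1-c_2|/m$ is also open, as is the value of publicly randomizing over scales.

## 6. Conclusion

In linear duopolies, the payoffs that SL obtain for one known game extend to compact sets of markets if equilibrium is local or, under (M), if scales are player-specific. They do not extend to global equilibrium under a common scale. Across symmetric markets, the guaranteed gain from leadership vanishes at the exact rate $L^{-1/2}$. Once asymmetric markets are included, the best uniform guarantee is that of the additive Kantian, who earns less than his Nash payoff under both substitutes and complements.
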